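# A Short Convergence Proof for Fully Distributed Actor-Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem for Diff-DAC, the distributed actor-critic architecture of Valcarcel Macua, Davies, Tukiainen and Munoz de Cote. Under their assumptions, the agents agree asymptotically and their common policy parameter approaches the attractor of the actor dynamics, almost surely. The original proof delegates the second claim to the theory of two-time-scale stochastic approximation. We replace that theory with a one-step inequality for an explicit Lipschitz function, applied once to the critic and once to the actor. The only outside tools are the convergence of $L^2$-bounded martingales and the basic properties of Lipschitz differential equations. Examples show in what sense the limits and the stationarity in the original statement must be understood.

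## I. Introduction

When reinforcement learning tasks are spread over many devices, gathering their experience in one place can be impractical. In a *diffusion* scheme, each device instead improves its parameters from its own data and then averages them with those of its neighbours.

Valcarcel Macua et al. (2021), henceforth VDTM, built the actor-critic architecture Diff-DAC on this principle. Their convergence result has two parts. The agents reach agreement (their Theorem 2), and the common parameter converges to an attracting set of stationary points (their main result, Theorem 3).

The purpose of this work is to prove both parts from first principles, including the stochastic approximation argument on which the second rests.

### Related work

VDTM treat agreement with Kronecker projections and a matrix norm bound, adapting Bianchi and Jakubowicz (2013). They then appeal to the two-time-scale theorem of Borkar (1997), which carries most of the difficulty.

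The shortest complete proofs that we know at this generality use the ordinary differential equation (ODE) method. One interpolates the iterates in continuous time and shows, by a Gronwall estimate, that they track the ODE over finite windows. One then passes from windows to limits, using either a perturbation lemma of Hirsch (1989) or the chain recurrence of limit sets (Benaïm, 1996). This is done on each time scale; see Borkar (2008, Chs. 2 and 6) and Deb and Bhatnagar (2021). Mahadevan et al. (2026) extend this line of work to stability under Markovian noise.

Lyapunov arguments for stochastic approximation are also classical (e.g., Ljung, 1977). Bianchi et al. (2013) treat networks with one time scale, assuming that a continuously differentiable Lyapunov function is given. Vidyasagar (2022, 2026) offers martingale proofs as a simpler alternative to the ODE method, and also obtains boundedness of the iterates. His two-time-scale theorem requires global exponential stability of an equilibrium and smooth Lyapunov functions with quadratic bounds, so it does not cover the setting of VDTM.

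Our ingredients all have earlier sources. The agreement step is the Markov–Doeblin contraction argument (see Seneta, 2006). Absorbing the tail of the noise series into the state is the perturbed state device (see Kushner and Yin, 2003). Our function $V$ is a single term of the converse Lyapunov construction of Yoshizawa (1966). The closest precedent for Lemma 1 is in numerical analysis, where Kloeden and Lorenz (1986) used Yoshizawa's function and the same kind of one-step inequality to study discretised attractors. Kloeden and Schmalfuss (1996) allowed variable steps.

Our contribution is to combine these ideas. Once the noise has been absorbed, the Lyapunov function need not be differentiated, and it only has to serve one tolerance on one ball. It can then be written down and checked in a few lines.

### Contributions

1. We prove agreement from one inequality for a limit superior, with no spectral estimates.
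2. We prove the main theorem with no interpolation, tracking estimate, limit-set theory or appeal to a converse Lyapunov theorem.
3. We show by example that the assumptions do not force convergence to a single point, nor force the attractor to consist of stationary points.

## II. Problem Formulation

In this section, we recall the algorithm. At iteration $i$, agent $k\in\{1,\dots,N\}$ holds critic and actor parameters
$$\phi_{k,i}=(\xi_{k,i},w_{k,i})\in\mathbb R^{M_v}\times\mathbb R^{M_\pi}.$$
Its critic descends a local Bellman error $J_k$, and its actor ascends a local Lagrangian $\widetilde L_k$. We write the update directions and their averages as
$$h_k\triangleq-\nabla_\xi J_k,\qquad q_k\triangleq\nabla_w\widetilde L_k,\qquad h\triangleq\frac1N\sum_k h_k,\qquad q\triangleq\frac1N\sum_k q_k .$$
A point is *stationary* if the average gradient $\overline g\triangleq(-h,q)$ vanishes there. Our proofs hold for arbitrary Lipschitz maps $h_k$ and $q_k$, so sign conventions and the formulas for the gradients play no role.

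The network is described by a non-negative matrix $C=(c_{lk})$, whose graph has an edge from $l$ to $k$ when $c_{lk}>0$. The Diff-DAC recursion is
$$
\begin{aligned}
\widehat\phi_{k,i+1}&=\phi_{k,i}+\big(\alpha_{i+1}h_k(\phi_{k,i}),\ \beta_{i+1}q_k(\phi_{k,i})\big)+\alpha_{i+1}F_{k,i+1}&&\text{(adaptation)}\\
\phi_{k,i+1}&=\sum_l c_{lk}\,\widehat\phi_{l,i+1}&&\text{(combination).}
\end{aligned}\tag{1}
$$
Here $F_{k,i+1}$ is the gradient noise. As in VDTM, its actor component includes the factor $\beta_{i+1}/\alpha_{i+1}$. The network average is $\overline\phi_i\triangleq\frac1N\sum_k\phi_{k,i}$.

## III. Convergence Analysis

In this section, we state the two results. The assumptions are those of VDTM, with the same numbering. Let $\mathcal F_{k,i}\triangleq\sigma(\phi_{k,j},F_{k,j}:j\le i)$ be the history of agent $k$.

**Assumption 1.** $C$ is doubly stochastic, has positive trace, and has a strongly connected graph.

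**Assumption 2.** All $h_k$ and $q_k$ are Lipschitz.

**Assumption 3.** The step sizes are positive scalars with
$$\sum_i\alpha_i=\sum_i\beta_i=\infty,\qquad\sum_i(\alpha_i^2+\beta_i^2)<\infty,\qquad\beta_i/\alpha_i\to0 .$$

**Assumption 4.** For some constant $L_2$ and all $k,i$,
$$\mathsf E\big[\|F_{k,i+1}\|^2\mid\mathcal F_{k,i}\big]\le L_2\big(1+\|\phi_{k,i}\|^2\big)\quad\text{a.s.}$$

**Assumption 5.** For every $k$, $\sup_i\|\phi_{k,i}\|<\infty$ a.s.

These assumptions allow biased noise, and they suffice for agreement.

**Theorem 1** (VDTM, Theorem 2). *Under Assumptions 1–5, $\phi_{k,i}-\overline\phi_i\to0$ almost surely for every $k$.*

*Proof.* The adaptation steps vanish, while $2N$ combination steps shrink the disagreement by a fixed factor. See Appendix A. ∎

To locate the common parameter, we need the usual notion of stability. Let $S_t$ be the flow of an ODE, and let $D\ge0$ be a function measuring the error of a state. Global asymptotic stability means that:

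- **(S1)** $D(S_tx)\to0$ as $t\to\infty$, for every $x$.
- **(S2)** For every $\varepsilon>0$ there is $\delta>0$ such that $D(x)<\delta$ implies $D(S_tx)\le\varepsilon$ for all $t\ge0$.

**Assumption 6.** For all $k,i$, $\mathsf E[F_{k,i+1}\mid\mathcal F_{k,i}]=0$ a.s.

**Assumption 7.** The critic ODE
$$\dot\xi=h(\xi,w),\qquad\dot w=0\tag{2}$$
has an equilibrium $\xi=\lambda(w)$, with $\lambda$ Lipschitz, that is globally asymptotically stable uniformly in $w$. That is, (S1)–(S2) hold with $D(\xi,w)=\|\xi-\lambda(w)\|$.

**Assumption 8.** The actor ODE
$$\dot w=q(\lambda(w),w)\tag{3}$$
has a globally asymptotically stable attractor $\mathbb W^\star$. We use only that $\mathbb W^\star$ is non-empty and closed, and that (S1)–(S2) hold with $D(w)=\operatorname{dist}(w,\mathbb W^\star)$.

In the joint parameter space, the attractor corresponds to $\Phi^\star\triangleq\{(\lambda(w),w):w\in\mathbb W^\star\}$. VDTM write $\mathbb W^\star$ for both sets. The main result is the following.

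**Theorem 2** (VDTM, Theorem 3). *Under Assumptions 1–8, almost surely,*
$$\operatorname{dist}(\overline\phi_i,\Phi^\star)\to0\qquad\text{and}\qquad\operatorname{dist}(\phi_{k,i},\Phi^\star)\to0\quad\text{for every }k .$$
*Moreover:*

*i) If $\mathbb W^\star$ consists of equilibria of (3), then $\overline g=0$ on $\Phi^\star$, so every accumulation point of $\overline\phi_i$ is stationary.*

*ii) For any $\mathbb W^\star$, on almost every path where $\lim_i\overline\phi_i$ exists, this limit lies in $\Phi^\star$ and is stationary.*

*Proof.* A vanishing change of variables removes the noise from the average recursion. One deterministic lemma then applies to (2) with steps $\alpha_i$, and to (3) with steps $\beta_i$. See Appendix B. ∎

In particular, if the attractor is a single point, all agents converge to the same stationary point.

Our statements make some conventions of VDTM explicit.

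- The step sizes have infinite sums, and (3) is evaluated at $\xi=\lambda(w)$. Both are required by the theorem of Borkar that VDTM invoke.
- Assumption 1 is a standing hypothesis of their network model, although their Theorem 3 does not list it. It cannot be dropped (Section IV-C).
- VDTM write $\lim\phi_{k,i}=\lim\overline\phi_i$ and $\lim\overline\phi_i\in\mathbb W^\star$. These mean that the corresponding distances vanish, since the limits themselves may fail to exist (Section IV-A).
- VDTM describe $\mathbb W^\star$ as a set of stationary points, which is case i). This description does not follow from Assumptions 1–8 alone (Section IV-B).

## IV. Examples

In this section, we justify the last three conventions. The examples are not used in the proofs. All have zero noise, and the first two have $N=1$.

### A. Existence of the limit

Let $\xi,w\in\mathbb R$, and let $\Pi$ be the projection onto $[-1,1]$. The function $s(\xi)=\xi\sin\log|\xi|$, with $s(0)=0$, is Lipschitz. Take
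$$h=-\xi\min(\xi^2,1),\qquad q=s(\xi)+\Pi(w)-w,\qquad\alpha_i=i^{-2/3},\qquad\beta_i=i^{-3/4},$$
and start at $(\xi_0,w_0)=(1/2,0)$. By induction, $0<\xi_i\le1/2$ and $|w_i|\le3/2$. All assumptions hold, with $\lambda=0$ and with $\mathbb W^\star=[-1,1]$ consisting of equilibria.

Since $\xi_{i+1}^{-2}-\xi_i^{-2}\sim2\alpha_{i+1}$, we have $\xi_i\sim6^{-1/2}i^{-1/6}$. Thus $\log\xi_i$ tends to $-\infty$ with vanishing increments, and varies by $(\log2)/6+o(1)$ over a block $n\le i\le2n$. Hence $\sin\log\xi_i\ge1/2$ throughout infinitely many such blocks. Over these blocks, $\sum\beta_{i+1}s(\xi_i)$ has order $n^{1/12}$, which is unbounded.

While $w_i\le1$, we have $w_{i+1}-w_i\ge\beta_{i+1}s(\xi_i)$. Therefore $w_i>1$ infinitely often. By the symmetric argument, $w_i<-1$ infinitely often, so $w_i$ has no limit.

### B. Stationarity of the attractor

Let $\xi,w\in\mathbb R^2$, and let $Q$ be the rotation by $\pi/4$. The map $b(\xi)=Q\xi/\max(\|\xi\|,1/4)$ is $4$-Lipschitz. Take
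$$h=w-\xi,\qquad q=b(\xi)-w,\qquad\alpha_i=i^{-2/3},\qquad\beta_i=1/(40i).$$
These directions come from $J=\frac12\|\xi-w\|^2$ and $\widetilde L=-\frac12\|w-b(\xi)\|^2$. We have $\lambda(w)=w$, and the origin is the only stationary point. Along (3), the radius $r=\|w\|$ obeys $\dot r=\min(4r,1)/\sqrt2-r$. Hence Assumption 8 holds for the disc of radius $1/\sqrt2$.

Start with $\xi_0=w_0$ of unit length. We claim that, for all $i$,
$$\|\xi_i-w_i\|\le1/20,\qquad 1/2\le\|w_i\|\le1 .$$
The first bound propagates because $(1-\alpha_{i+1})/20+2\beta_{i+1}\le1/20$. For the second, $w_{i+1}$ is a convex combination of $w_i$ and $b(\xi_i)$. Both have norm at most $1$. Both have component at least $1/2$ in the direction of $w_i$, since $1/\sqrt2-4/20>1/2$.

So all assumptions hold, yet the iterates stay away from the only stationary point.

### C. Network dependence

Take $N=2$, $C=I$, $h_1=-\xi$, $h_2=2(1-\xi)$ and $q_1=q_2=-w$. Agents started at $(0,0)$ and $(1,0)$ never move. Assumptions 2–8 hold for any admissible step sizes, but $\overline\phi_i=(1/2,0)$ while $\Phi^\star=\{(2/3,0)\}$.

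## V. Conclusions

We proved the convergence theorem for Diff-DAC by controlling three errors in turn: the disagreement, the critic error and the distance of the actor from its attractor. Each is governed by a scalar contraction with a negligible perturbation. Probability enters only to show that the weighted noise vanishes and, when unbiased, has a convergent sum. As in VDTM, boundedness of the iterates remains an assumption.

## Appendix: Proofs

Throughout, $o(\cdot)$ refers to $i\to\infty$ along a fixed sample path.

### A. Proof of Theorem 1

By Assumptions 3 and 4,
$$\mathsf E\sum_i\frac{\|\alpha_{i+1}F_{k,i+1}\|^2}{1+\|\phi_{k,i}\|^2}\le L_2\sum_i\alpha_{i+1}^2<\infty ,$$
so the summands tend to zero almost surely. The iterates are bounded, hence $\alpha_{i+1}F_{k,i+1}\to0$. The drift terms in (1) also vanish, because $h_k$ and $q_k$ are bounded along the iterates. Since $C$ is doubly stochastic, the deviations $e_{k,i}\triangleq\phi_{k,i}-\overline\phi_i$ therefore satisfy
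$$e_{k,i+1}=\sum_lc_{lk}\,e_{l,i}+o(1),\qquad\sum_le_{l,i}=0 .\tag{4}$$

Any agent reaches any other in exactly $2N$ steps, by going to a node with a self-loop, waiting there, and continuing. So the smallest entry $\eta$ of $C^{2N}=(p_{lk})$ is positive. Iterating (4) $2N$ times and subtracting $\eta\sum_le_{l,i}=0$ gives
$$e_{k,i+2N}=\sum_l(p_{lk}-\eta)\,e_{l,i}+o(1).$$
The coefficients are non-negative and sum to $1-N\eta<1$. The finite number $\Delta\triangleq\limsup_i\max_k\|e_{k,i}\|$ thus satisfies $\Delta\le(1-N\eta)\Delta$, so $\Delta=0$. ∎

### B. Proof of Theorem 2

We use the textbook fact that an $L$-Lipschitz field $f$ on $\mathbb R^d$ has a global flow $S_t$, with
$$S_tS_a=S_{t+a},\qquad\|S_tx-S_ty\|\le e^{Lt}\|x-y\|,\qquad S_ax=x+af(x)+O(a^2)\tag{5}$$
for $t,a\ge0$. The last estimate holds as $a\to0$, uniformly for bounded $x$.

**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R^d$ and $D:\mathbb R^d\to[0,\infty)$ be Lipschitz, and suppose that the flow of $f$ satisfies (S1)–(S2). Let $a_i>0$, $a_i\to0$ and $\sum_ia_i=\infty$. If $(x_i)$ is bounded and*
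$$x_{i+1}=x_i+a_{i+1}\big(f(x_i)+o(1)\big),$$
*then $D(x_i)\to0$.*

*Proof.* By (5), $x_{i+1}=S_{a_{i+1}}x_i+o(a_{i+1})$. Let $B$ be a closed ball containing all the points $x_i$ and $S_{a_{i+1}}x_i$. Fix $\varepsilon>0$, take $\delta$ from (S2), and define
$$V(x)\triangleq\sup_{t\ge0}\ e^{t}\,\max\{D(S_tx)-\varepsilon,\ 0\}.$$
Taking $t=0$ gives $D\le V+\varepsilon$. Shifting $t$ gives $V(S_ax)\le e^{-a}V(x)$ for $a\ge0$.

By (S1), the open sets $\{x:D(S_\tau x)<\delta\}$, $\tau\ge0$, cover $B$. Let $T$ be the largest $\tau$ in a finite subcover. By (S2), $D(S_tx)\le\varepsilon$ for all $x\in B$ and $t\ge T$. On $B$, the supremum may therefore be restricted to $t\le T$. So $V$ is finite on $B$ and, by (5), Lipschitz there with constant $e^{(1+L)T}\operatorname{Lip}(D)$. Consequently,
$$V(x_{i+1})\le V(S_{a_{i+1}}x_i)+o(a_{i+1})\le e^{-a_{i+1}}V(x_i)+o(a_{i+1}).$$
For large $i$, the last term is at most $\varepsilon(1-e^{-a_{i+1}})$, and then
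$$V(x_{i+1})-\varepsilon\le e^{-a_{i+1}}\big(V(x_i)-\varepsilon\big).$$
Since $\sum_ia_i=\infty$, iterating gives $\limsup_iV(x_i)\le\varepsilon$. Hence $\limsup_iD(x_i)\le2\varepsilon$, and $\varepsilon$ was arbitrary. ∎

We now prove the theorem.

*Removing the noise.* Fix an agent $k$ and a positive integer $R$. By Assumptions 4 and 6, the partial sums of
$$\sum_i\alpha_{i+1}F_{k,i+1}\,\mathbf 1\{\|\phi_{k,i}\|\le R\}$$
form a martingale for $(\mathcal F_{k,i})_i$, with second moments at most $L_2(1+R^2)\sum_i\alpha_i^2$. An $L^2$-bounded martingale converges almost surely. By Assumption 5, on almost every path some $R$ makes all the indicators equal to one. Hence $\sum_j\alpha_jF_{k,j}$ converges almost surely for every $k$.

Fix a path on which these series converge, the iterates are bounded and Theorem 1 holds. Set
$$x_i=(u_i,y_i)\triangleq\overline\phi_i+\frac1N\sum_k\sum_{j>i}\alpha_jF_{k,j},$$
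where $u_i$ and $y_i$ are the critic and actor components. The tails vanish, so $(x_i)$ is bounded, and Theorem 1 gives $x_i-\phi_{k,i}\to0$ for every $k$.

The combination step preserves the average, and the noise cancels in $x_{i+1}-x_i$. Averaging (1) and using Assumption 2, we obtain
$$u_{i+1}=u_i+\alpha_{i+1}\big(h(x_i)+o(1)\big),\qquad y_{i+1}=y_i+\beta_{i+1}\big(q(x_i)+o(1)\big).\tag{6}$$

*The critic.* Since $\beta_i/\alpha_i\to0$ and $q(x_i)$ is bounded, (6) gives
$$x_{i+1}=x_i+\alpha_{i+1}\big((h(x_i),0)+o(1)\big).$$
Lemma 1 and Assumption 7 yield $u_i-\lambda(y_i)\to0$.

*The actor.* As $q$ is Lipschitz, the second recursion in (6) now reads
$$y_{i+1}=y_i+\beta_{i+1}\big(q(\lambda(y_i),y_i)+o(1)\big).$$
The field $w\mapsto q(\lambda(w),w)$ is Lipschitz, so Lemma 1 and Assumption 8 yield $\operatorname{dist}(y_i,\mathbb W^\star)\to0$. Since $\lambda$ is Lipschitz and $u_i-\lambda(y_i)\to0$, it follows that $\operatorname{dist}(x_i,\Phi^\star)\to0$. The same holds for $\overline\phi_i$ and for each $\phi_{k,i}$, which differ from $x_i$ by $o(1)$.

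*Stationarity.* By Assumption 7, $h=0$ on $\Phi^\star$. In case i), $q=0$ there as well, which proves i).

For ii), suppose that $\overline\phi_i\to\phi^\star$. Then $\phi^\star$ lies in the closed set $\Phi^\star$, and (6) gives $y_{i+1}-y_i=\beta_{i+1}(q(\phi^\star)+o(1))$. As $(y_i)$ is bounded and $\sum_i\beta_i=\infty$, we must have $q(\phi^\star)=0$. Hence $\overline g(\phi^\star)=0$. ∎
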